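\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}

\def\FF{\mathbb{F}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\FDP{\mathrm{FDP}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\title{How many splits does an empirical null need?\\ Sharp limits for FDP control with heterogeneous effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting the samples into $K$ parts gives each hypothesis $K$ test statistics, from which the empirical cumulative distribution function (c.d.f.) of the null statistics can be estimated without a parametric model. The existing theory requires, in effect, that all non-null hypotheses share one distribution. We ask what the splits reveal when each has its own. For fixed $K$ the null c.d.f.\ is then not identified. If the non-null proportion is $\varepsilon<1/2$ and $K$ grows subpolynomially, we show that the minimax error in the supremum norm is asymptotic to $\arcsin\{\varepsilon/(1-\varepsilon)\}/(2D)$. Here $D$ is an explicit function of $K$ and the effective number $N$ of independent tests, and $D=K$ exactly when $K\le\log_4N$. A rank-based estimator attains this constant under dependence, without knowing $\varepsilon$. We also construct a threshold on the median of the splits that controls the false discovery proportion (FDP). When the null proportion is known, its FDP is within order $\min(K,\log N)^{-1/2}$ of the nominal level, and no threshold does better. For one-sided effects the exponent becomes $3/2$.
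\end{abstract}

\section{Introduction}

When thousands of hypotheses are tested together, error is usually measured by the FDP, the fraction of rejections that are true nulls, or by its expectation \citep{BH}. Any assessment of the FDP rests on the distribution of the null statistics. \citet{Efron04,Efron07} showed that dependence and unmodelled effects can move this distribution far from its theoretical form, and proposed estimating it from the data; see also \citet{JinCai}. Most such estimators assume a Gaussian null.

\citet{ZLJY} recently removed this assumption. They observed that the empirical c.d.f.\ of the null statistics determines the best rejection threshold, whatever the dependence. To estimate it, they split the samples into $K\ge3$ parts, compute a statistic on each part, and fit a two-component mixture of product distributions. Identifiability of this mixture goes back to \citet{HallZhou}. Their eFDP procedure thresholds the median of the $K$ estimated $p$-values. Their consistency theorem holds for every fixed $K\ge3$, so it gives no reason to prefer one number of splits to another.

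The product form is natural for the null group. It is restrictive for the alternative group, because the splits of a hypothesis share its effect size. Suppose that the splits of hypothesis $i$ are independent with c.d.f.\ $G_i$. The product form requires the average of $G_i(z)^2$ over the non-nulls to be close to the square of the average of $G_i(z)$, so nearly all these $G_i$ must be nearly equal. This raises the question studied here: \emph{how much do $K$ splits reveal about the empirical null when every non-null hypothesis has its own distribution?}

Several lines of work are close to this question. For $p$ Gaussian statistics with a fixed fraction of arbitrary mean shifts, the minimax rate for the null mean is $(\log p)^{-1/2}$ \citep{KG}. It is $(\log p)^{-3/2}$ if the shifts are one-sided \citep{CDRV}. \citet{WCG} study confidence intervals in the two-sided model, and \citet{RV} determine when a procedure with an estimated Gaussian null can mimic the oracle. Without a parametric family, $2m-1$ repeated draws identify a mixture with $m$ components \citep{VS}, but our number of components is unbounded. If the non-null vectors are completely arbitrary, the problem is learning from untrusted batches, where the best error is of order $\varepsilon/\sqrt K$ however large $p$ is \citep{QV}. Finally, thresholding the splits produces a binomial mixture. \citet{TKV} and \citet{VKVK} showed that its mixing distribution can be estimated in Wasserstein distance at the optimal rate $\max\{K^{-1},(K\log p)^{-1/2}\}$. For independent hypotheses and one fixed threshold, their results imply the order of our two-sided upper bound. They give no lower bound for the position of the null atom, and they determine the risk and the transition between the two regimes only up to constant factors.

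We first find how far apart two null c.d.f.s can be when they explain the same data. The distance is about $\arcsin\{\varepsilon/(1-\varepsilon)\}/K$. For one-sided effects we obtain an exact formula of order $K^{-2}$. Our main result is the asymptotic minimax error, with its constant, for estimating the empirical null c.d.f. It holds uniformly over thresholds, for an arbitrary continuous null, and under dependence whose cost is also determined exactly. The transition occurs at $K=\log_4N$, and adaptation to $\varepsilon$ costs nothing in the constant. We then derive the optimal accuracy of FDP control by the median. In particular, $\log_4N$ splits recover both Gaussian rates above with no assumption on the shape of the null.

Section~\ref{sec-id} treats identification. Section~\ref{sec-est} introduces the estimator and states its optimality, and Section~\ref{sec-fdp} applies it to FDP control. Section~\ref{sec-num} evaluates the bounds numerically, and Section~\ref{sec-disc} discusses their scope. The proofs for Sections~\ref{sec-est} and~\ref{sec-fdp} are in the Appendix.

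\section{Identification of the Null Distribution}\label{sec-id}

We begin with the idealized case in which the distribution $P$ of the vector of $K$ statistics is known. Suppose that
\begin{equation}\label{eq-pop}
P=(1-\varepsilon)F^{\otimes K}+\varepsilon\int G^{\otimes K}\,d\Pi(G),
\end{equation}
where $F$ is the null c.d.f.\ and $\Pi$ is any distribution on c.d.f.s. Let $\omega_K(\varepsilon)$ be the supremum of $\sup_z|F(z)-F'(z)|$ over all pairs $(F,\Pi)$, $(F',\Pi')$ that give the same $P$. Small statistics are taken as evidence against the null, so we call the effects \emph{one-sided} if $G\ge F$ for $\Pi$-almost every $G$. Let $\omega_K^+(\varepsilon)$ be the same supremum over one-sided pairs. Throughout, $T_d$ is the Chebyshev polynomial of degree $d$, $\delta_b$ is the unit mass at $b$, $\|f\|=\max_{[0,1]}|f|$, and
\[
\gamma(q)=\arcsin\frac{q}{1-q},\qquad 0\le q\le\tfrac12 .
\]

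The following theorem shows that no finite number of splits identifies the null, and measures the ambiguity.

\begin{theorem}\label{thm-id}
For $K\ge2$ and $0<\varepsilon<1/2$,
\begin{enumerate}[(a)]
\item $\displaystyle \sin\frac{\gamma(\varepsilon)}{K}\le\omega_K(\varepsilon)\le\frac{\gamma(\varepsilon)}{K-\pi/2}$;
\item $\displaystyle \omega_K^+(\varepsilon)=\tanh^2\Big(\frac{\artanh\sqrt\varepsilon}{K}\Big)$.
\end{enumerate}
\end{theorem}

The upper bound in (a) comes from the next lemma. It allows unequal weights and approximate moments, both of which are needed later.

\begin{lemma}\label{lem-atoms}
For $r=1,2$, let $\mu_r$ be a probability measure on $[0,1]$ with $\mu_r(\{b_r\})\ge1-q_r>0$. Suppose that $d\ge2$ and that $|\int f\,d(\mu_1-\mu_2)|\le\zeta\|f\|$ for every polynomial $f$ of degree at most $d$. If $\rho_r=(q_r+\zeta/2)/(1-q_r)<1$ for $r=1,2$, then
\[
|b_1-b_2|\le\frac{\arcsin\rho_1+\arcsin\rho_2}{2d-\pi}.
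\]
\end{lemma}

\begin{proof}
Assume $w=b_2-b_1>0$ and put $\varphi=\min\{\pi/2,(d-\pi/2)w\}$. We first show that for every real $\psi$ there is a polynomial $f$ of degree $d$ with
\begin{equation}\label{eq-phase}
\|f\|\le1,\qquad f(b_1)=\cos(\psi+\varphi),\qquad f(b_2)=\cos(\psi-\varphi).
\end{equation}
For $|s|\le\pi/(2d)$, the map $L_s(\theta)=\{1-\pi/(2d)\}(2\theta-1)+s$ sends $[0,1]$ into $[-1,1]$. Write $x_r=L_s(b_r)$. The slope of $\arccos$ is at most $-1$, so as $s$ varies, $d(\arccos x_1+\arccos x_2)/2$ covers a closed interval of length at least $\pi$. Choose $s$ to make it $\psi+l\pi$ for an integer $l$. Also
\[
d(\arccos x_1-\arccos x_2)/2\ge d(x_2-x_1)/2=(d-\pi/2)w\ge\varphi .
\]
Hence $[x_1,x_2]$ contains points $y_1<y_2$ with $d\arccos y_1=\psi+l\pi+\varphi$ and $d\arccos y_2=\psi+l\pi-\varphi$. The affine map $L$ with $L(x_r)=y_r$ has slope in $(0,1]$ and a fixed point in $[x_1,x_2]$, so it sends $[-1,1]$ into itself. Thus $f=(-1)^lT_d\circ L\circ L_s$ satisfies \eqref{eq-phase}.

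For this $f$, the hypothesis gives
\[
|(1-q_1)\cos(\psi+\varphi)-(1-q_2)\cos(\psi-\varphi)|\le q_1+q_2+\zeta .
\]
Maximizing over $\psi$ and squaring yields
\[
(q_1-q_2)^2+4(1-q_1)(1-q_2)\sin^2\varphi\le(q_1+q_2+\zeta)^2,
\]
that is, $\sin^2\varphi\le\rho_1\rho_2<1$. Therefore $(d-\pi/2)w=\varphi\le\arcsin\{(\rho_1+\rho_2)/2\}$. Convexity of $\arcsin$ on $[0,1]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-id}]
Fix $z$, and let $\mu=(1-\varepsilon)\delta_{F(z)}+\varepsilon\nu$, where $\nu$ is the law of $G(z)$ under $\Pi$. For $j\le K$, the $j$th moment of $\mu$ is $P(Z_1\le z,\ldots,Z_j\le z)$. Two representations of $P$ therefore give measures $\mu_1,\mu_2$ with the same first $K$ moments. Conversely, let $G_\theta$ be the c.d.f.\ of
\begin{equation}\label{eq-Gtheta}
\theta\,\mathrm{Uniform}(-1,0)+(1-\theta)\,\mathrm{Uniform}(0,1).
\end{equation}
Then $G_\theta(0)=\theta$, $G_\theta$ increases with $\theta$, and $G_\theta^{\otimes K}$ is a polynomial of degree $K$ in $\theta$. So two measures with the same first $K$ moments give the same $P=\int G_\theta^{\otimes K}d\mu_r(\theta)$. It remains to study the distance between atoms $b_1,b_2$ of mass at least $1-\varepsilon$ in two such measures.

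\emph{Part (a).} The upper bound is Lemma~\ref{lem-atoms} with $d=K$ and $\zeta=0$. For the lower bound we use the moment-matching duality familiar from \citet{LNS}. Let $d\ge1$, $\gamma=\gamma(\varepsilon)$ and $b_{1,2}=\{1\mp\sin(\gamma/d)\}/2$. The Bernstein--Szeg\H{o} inequality states that a real trigonometric polynomial $g$ of degree at most $d$ with $|g|\le1$ satisfies $(g')^2+d^2g^2\le d^2$ \citep[Chapter~4]{DL}. Thus $\arcsin g$ is $d$-Lipschitz. Applied to $g(u)=f\{(1+\sin u)/2\}/\|f\|$ at $u=\pm\gamma/d$, it gives $|f(b_2)-f(b_1)|\le2\|f\|\sin\gamma$ for every $f$ of degree at most $d$.

The functional $f\mapsto(1-\varepsilon)\{f(b_2)-f(b_1)\}$ on these polynomials therefore has norm at most $2\varepsilon$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\sigma$ of total variation at most $2\varepsilon$. It vanishes on constants, so $\sigma^+$ and $\sigma^-$ have the same mass $m\le\varepsilon$. The probability measures
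\begin{equation}\label{eq-pair2}
\mu_1=(1-\varepsilon)\delta_{b_1}+\sigma^++(\varepsilon-m)\delta_1,\qquad
\mu_2=(1-\varepsilon)\delta_{b_2}+\sigma^-+(\varepsilon-m)\delta_1
\end{equation}
have the same first $d$ moments. Take $d=K$.

\emph{Part (b).} Now $\mu_r$ is supported on $[b_r,1]$. Let $w=b_2-b_1>0$. Equality of the means forces $b_2<1$. The polynomial $f(\theta)=T_K\{(1+b_2-2\theta)/(1-b_2)\}$ is at most $1$ on $[b_2,1]$ and at least $-1$ on $[0,1]$. Hence $(1-\varepsilon)f(b_1)-\varepsilon\le1$. Since $b_2\ge w$,
\[
\cosh(2K\artanh\sqrt w)=T_K\Big(\frac{1+w}{1-w}\Big)\le f(b_1)\le\frac{1+\varepsilon}{1-\varepsilon}=\cosh(2\artanh\sqrt\varepsilon).
\]
This is the upper bound.

For equality, let $d\ge1$, $b_1=0$ and $b_2=\tanh^2(d^{-1}\artanh\sqrt\varepsilon)$. Let $b_2=x_0<\cdots<x_d=1$ be the extremal points of $T_d$ transplanted to $[b_2,1]$, and let $\ell_j$ be the values at $0$ of the corresponding Lagrange polynomials. The sign of $\ell_j$ is $(-1)^j$, and $\ell_0=\prod_{j\ge1}x_j/(x_j-b_2)\ge1$. Interpolating the constant function and the transplanted $T_d$ gives $\sum\ell_j=1$ and $\sum|\ell_j|=(1+\varepsilon)/(1-\varepsilon)$. Consequently
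\begin{equation}\label{eq-pair1}
\mu_1=(1-\varepsilon)\Big(\delta_0+\sum_{j\ \mathrm{odd}}|\ell_j|\delta_{x_j}\Big),\qquad
\mu_2=(1-\varepsilon)\sum_{j\ \mathrm{even}}\ell_j\delta_{x_j}
\end{equation}
are probability measures with the required atoms and supports, and with the same first $d$ moments. Take $d=K$.
\end{proof}

\section{Empirical Null Estimation with Heterogeneous Effects}\label{sec-est}

\subsection{Model for the split statistics}

We observe $Z_{i,k}$ for hypotheses $i=1,\ldots,p$ and splits $k=1,\ldots,K$, where $K\ge3$ is odd. The null and non-null index sets $\cH_0$ and $\cH_1$ have sizes $p_0$ and $p_1$. As in \citet{ZLJY}, the targets are the empirical c.d.f.s
\[
\FF_{0,k}(z)=\frac1{p_0}\sum_{i\in\cH_0}I(Z_{i,k}\le z).
\]

\begin{Condition}\label{c-split}
$Z_{i,k}=h_k(W_{i,k})$, where $h_1,\ldots,h_K$ are unknown, strictly increasing and possibly random. For each $i$, the coordinates of $W_i=(W_{i,1},\ldots,W_{i,K})$ are i.i.d.\ with a continuous c.d.f.\ $G_i$, and $G_i=F_0$ for $i\in\cH_0$. Almost surely there are no ties within a split.
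\end{Condition}

\begin{Condition}\label{c-dep}
For a known integer $\Gamma\ge1$ and all bounded measurable $g_1,\ldots,g_p$,
\[
\var\Big\{\sum_{i=1}^pg_i(W_i)\Big\}\le\Gamma\sum_{i=1}^p\var\{g_i(W_i)\}.
\]
\end{Condition}

We call $N=p/\Gamma$ the effective number of tests. The maps $h_k$ absorb any disturbance that acts alike on all statistics of a split, and $\Gamma$ measures the remaining dependence.

\begin{Example}\label{ex-cs}
Let $Z_{i,k}=m_i+\sqrt\varrho\,X_k+\sqrt{1-\varrho}\,\epsilon_{i,k}$, with i.i.d.\ continuous errors, arbitrary random $X_k$, and $m_i=0$ on $\cH_0$. This is compound symmetry with arbitrary effect sizes. Conditions~\ref{c-split} and~\ref{c-dep} hold with $\Gamma=1$ for every $\varrho\in[0,1)$.
\end{Example}

\begin{Example}\label{ex-gauss}
Let the $K$ columns of $(W_{i,k})$ be independent, each with marginals $G_i$ and a Gaussian copula with the same nonsingular correlation matrix $\Sigma$. Condition~\ref{c-dep} holds for any $\Gamma\ge\lambda_{\max}(\Sigma)$. For AR(1) correlation, $\Gamma$ can be taken bounded.
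\end{Example}

\subsection{Estimation from the ordered splits}

Let $\FF_k$ be the empirical c.d.f.\ of all $p$ statistics in split $k$. Let $S_{i,k}=\FF_k(Z_{i,k})$ be the normalized ranks, ordered within each hypothesis as $S_{i,(1)}\le\cdots\le S_{i,(K)}$. For $t,\theta\in[0,1]$ and $j=1,\ldots,K$, define
\[
A_j(t)=\frac1p\sum_{i=1}^pI(S_{i,(j)}\le t),\qquad B_j(\theta)=P\{\mathrm{Binomial}(K,\theta)\ge j\}.
\]
The number of splits in which a hypothesis has rank at most $t$ is approximately binomial, and all nulls have the same success probability. We therefore look for a large atom in the mixing distribution. Say that a probability measure $\mu$ on $[0,1]$ \emph{fits at $t$} if
\[
\max_{1\le j\le K}\Big|A_j(t)-\int B_j\,d\mu\Big|\le\xi,\qquad \xi=\frac{K^2(\log p)^2}{\sqrt N}.
\]
Confidence sets of this kind for a mixing distribution are called localizations by \citet{IW}. With $\tau=(\log p)^{-2}$, put
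\[
\cC(t)=\big\{(q,b)\in[\tau,\tfrac12-\tau]\times[0,1]:\ \mu(\{b\})\ge1-q\text{ for some $\mu$ that fits at $t$}\big\}.
\]
This set is compact, and membership is a linear feasibility problem in $\mu$. Our estimator is
\begin{equation}\label{eq-est}
\widehat a(t)=\arg\min_x\max_{(q,b)\in\cC(t)}\frac{|x-b|}{\gamma(q)},\qquad
\widehat\FF_{0,k}(z)=\widehat a\{\FF_k(z)\}.
\end{equation}
In the spirit of \citet{Lepski}, it finds a point common to intervals whose lengths correspond to the different candidate non-null proportions $q$.

For one-sided effects, define $\cC^+(t)\subset\cC(t)$ by requiring also that $\mu([b,1])=1$. Let $\widehat a^+(t)$ be the largest $b$ occurring in $\cC^+(t)$, and let $\widehat\FF^+_{0,k}=\widehat a^+\circ\FF_k$. Either $\widehat a(t)$ or $\widehat a^+(t)$ is set to $t$ when its defining set is empty.

\subsection{Asymptotic properties}

We let $p\to\infty$, with $K$ and $\Gamma$ allowed to depend on $p$. The second condition below is used only where stated.

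\begin{Condition}\label{c-reg}
For constants $c_0>0$ and $\varepsilon\in(0,1/2)$, we have $N\ge p^{c_0}$, $\log K=o(\log p)$ and $|p_1/p-\varepsilon|\le N^{-1/3}$.
\end{Condition}

\begin{Condition}\label{c-one}
$G_i\ge F_0$ for every $i\in\cH_1$.
\end{Condition}

Let $J(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ on $[0,1]$, and define the real numbers
\begin{equation}\label{eq-D}
D=\max\{d\in[0,K]:KJ(d/K)\le\log N\},\qquad \kappa=D^2/K .
\end{equation}
The proofs show that $D$ is the number of moments of the mixing distribution that the data can resolve. The function $J$ is convex, and $J(x)/x^2$ increases from $1$ to $\log4$. Hence
\begin{equation}\label{eq-kappa}
D=\kappa=K\ \text{ if }K\le\log_4N,\qquad \log_4N\le\kappa\le\log N\ \text{ otherwise},
\end{equation}
and $\kappa\sim\log N$ when $K/\log N\to\infty$.

Below, ``with probability tending to one'' is meant uniformly over the models satisfying the stated conditions. The positive constants $c$ and $C$ do not depend on $p$, $K$ or $\Gamma$.

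\begin{theorem}\label{thm-est}
Assume Conditions~\ref{c-split}--\ref{c-reg}, and fix $\eta\in(0,1)$.
\begin{enumerate}[(a)]
\item With probability tending to one,
\[
\max_k\sup_z|\widehat\FF_{0,k}(z)-\FF_{0,k}(z)|\le(1+\eta)\frac{\gamma(\varepsilon)}{2D-\pi}.
\]
\item For every estimator $\widetilde\FF$, even one that uses $\varepsilon$, there are models satisfying the conditions under which, with probability at least $1/2-o(1)$,
\[
\sup_z|\widetilde\FF(z)-\FF_{0,1}(z)|\ge\frac{1-\eta}{2}\sin\frac{\gamma(\varepsilon)}{D}.
\]
\item If Condition~\ref{c-one} is added and $\widehat\FF^+_{0,k}$ is used, then (a) and (b) hold with right-hand sides $C/(\kappa D)$ and $c/(\kappa D)$.
\end{enumerate}
\end{theorem}

\begin{Remark}
When $K\to\infty$, parts (a) and (b) match, and the minimax error is asymptotic to $\gamma(\varepsilon)/(2D)$. The estimator \eqref{eq-est} attains it for every $\varepsilon$ simultaneously. Up to $K=\log_4N$ this error is, to first order, half the width in Theorem~\ref{thm-id}(a), so sampling error plays no role. When $K$ is bounded, no estimator is uniformly consistent, even for one-sided effects. This applies in particular to the binomial likelihood estimator of \citet{ZLJY} once its product condition on the alternative group is dropped.
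\end{Remark}

\section{FDP Control}\label{sec-fdp}

Following \citet{ZLJY}, we aggregate the splits by their median. Let $M_i=S_{i,((K+1)/2)}$ and
\[
R(t)=\sum_{i=1}^pI(M_i\le t),\qquad V(t)=\sum_{i\in\cH_0}I(M_i\le t),\qquad \FDP(t)=\frac{V(t)}{\max\{R(t),1\}}.
\]
By Lemma~\ref{lem-conc} below, the median of the empirical $p$-values $\FF_{0,k}(Z_{i,k})$ is, up to an error $2\xi$, a nondecreasing function of $M_i$. Write $M=B_{(K+1)/2}$ for the c.d.f.\ of the median of $K$ independent uniform variables.

The function $V(t)/p_0$ is the empirical null c.d.f.\ of the aggregated statistic. An oracle that knows $V$ can choose the largest threshold with FDP at most $\alpha$. Theorem~\ref{thm-est} and its proof determine how well this function can be estimated.

\begin{corollary}\label{cor}
Assume Conditions~\ref{c-split}--\ref{c-reg} and $K\to\infty$. In the sense of Theorem~\ref{thm-est}(a) and (b), the minimax error for estimating $V(t)/p_0$ uniformly in $t$ is asymptotic to $\gamma(\varepsilon)/\sqrt{2\pi\kappa}$. It is attained by $M\{\widehat a(t)\}$.
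\end{corollary}

\begin{Remark}
By \eqref{eq-kappa}, this error decreases like $K^{-1/2}$ until $K=\log_4N$. All further splits together reduce it by a factor of at most $\sqrt{\log4}\approx1.18$. This answers the question in the title.
\end{Remark}

To control the FDP, we guard against every null that fits the data. Let $\varepsilon_0\ge0$ be a known lower bound for $p_1/p$; the choice $\varepsilon_0=0$ is always available. Define
\[
\overline V(t)=p\big[\xi+\max\{(1-q)M(b):(q,b)\in\cC(t),\ q\ge\varepsilon_0\}\big],
\]
with $\overline V(t)=p$ if the set is empty. For a level $\alpha\in(0,1/2)$, reject hypothesis $i$ when $M_i\le t_\alpha$, where
\[
t_\alpha=\max\{t\in\{1/p,2/p,\ldots,1\}:\overline V(t)\le\alpha R(t)\},
\]
and $t_\alpha=0$ if there is no such $t$.

To describe the accuracy of this bound, let $\overline G=p^{-1}\sum_iG_i$, let $\theta_i$ be the c.d.f.\ of $\overline G(W_{i,1})$, and let $a$ be the common $\theta_i$ of the nulls. Put
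\[
s(t)=\frac1p\sum_{i\in\cH_1}\frac{1}{1+D^2\{\theta_i(t)-a(t)\}^2}.
\]
This is a smoothed proportion of the non-nulls whose standardized effects $\sqrt K|\theta_i(t)-a(t)|$ are below $\kappa^{-1/2}$. For the FDP to be close to $\alpha$, rather than merely below it, some discoveries must also be available.

\begin{Condition}\label{c-sig}
For a constant $v\in(0,\varepsilon/3]$, with probability at least $1-1/\log p$ there is a $t$ with $R(t)\ge vp$ and $\FDP(t)\le\alpha/2$.
\end{Condition}

\begin{theorem}\label{thm-fdp}
Assume Conditions~\ref{c-split}--\ref{c-reg}.
\begin{enumerate}[(a)]
\item With probability tending to one, $\FDP(t_\alpha)\le\alpha$ and, for all $t$,
\[
0\le\frac{\overline V(t)-V(t)}p\le C\big[\kappa^{-1/2}+\min\{p_1/p-\varepsilon_0,\ s(t)\}\big].
\]
\item If Condition~\ref{c-sig} holds and $\varepsilon_0=\varepsilon-N^{-1/3}$, then with probability tending to one,
\[
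\alpha-C\kappa^{-1/2}\le\FDP(t_\alpha)\le\alpha .
\]
\item For every data-dependent threshold $\widetilde t$, even one that uses $\varepsilon$, there are models satisfying Conditions~\ref{c-split}--\ref{c-reg} and~\ref{c-sig} under which $|\FDP(\widetilde t)-\alpha|\ge c\kappa^{-1/2}$ with probability at least $1/2-o(1)$.
\end{enumerate}
If Condition~\ref{c-one} is added and $\cC^+(t)$ replaces $\cC(t)$, all three statements hold with $\kappa^{-3/2}$ in place of $\kappa^{-1/2}$.
\end{theorem}

\begin{Remark}
FDP control in (a) needs neither a growing $K$ nor knowledge of the null proportion. By (b) and (c), when that proportion is known, the oracle's calibration $\FDP\to\alpha$ can be reproduced uniformly if and only if $K\to\infty$. When it is unknown, the additional term $s(t)$ is $O(1/\kappa)$ wherever the standardized effects are bounded away from zero.
\end{Remark}

\section{Numerical Illustration}\label{sec-num}

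Table~\ref{tab} evaluates Theorem~\ref{thm-id} at $\varepsilon=0.2$, the proportion used in the simulations of \citet{ZLJY}. The entries come from the formulas; we report no simulations.

\begin{table}[ht]
\centering
\caption{Largest distance between null c.d.f.s that explain the same data, $\varepsilon=0.2$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $K=3$ & $K=5$ & $K=9$ & $K=15$\\
\midrule
Lower bound for $\omega_K$ & 0.0841 & 0.0505 & 0.0281 & 0.0168\\
Upper bound for $\omega_K$ & 0.1768 & 0.0737 & 0.0340 & 0.0188\\
$\omega_K^+$ & 0.0253 & 0.0092 & 0.0029 & 0.0010\\
\bottomrule
\end{tabular}
\end{table}

With their choices $p=1000$ and $K=5$, the pair \eqref{eq-pair2} gives two models with exactly the same distribution of the data. The rule that rejects when the median statistic is negative makes about $362$ false discoveries on average in one model and $438$ in the other. The last row shows how much the ambiguity shrinks when the direction of the effects is known.

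\section{Discussion}\label{sec-disc}

With a common alternative distribution, three splits identify the null. With heterogeneous effects, the number of splits governs the attainable accuracy, and about $\log_4N$ of them extract nearly all of it. Dependence enters only through $N=p/\Gamma$, and disturbances that act alike on a whole split cost nothing.

The results have several limits. Our model and that of \citet{ZLJY} are not nested: they allow the alternative distribution to change freely between splits, whereas we allow it to change freely between hypotheses. We require a known $\Gamma$ and $K=p^{o(1)}$. The tolerance $\xi$ is chosen for the asymptotic theory and would need sharper calibration at moderate $p$. For one-sided effects the identification width is exact, but we have found only the order of the minimax error. Finally, Theorem~\ref{thm-fdp}(c) concerns thresholds on the median rank, and we have not treated other ways of aggregating the splits.

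\appendix
\section{Technical Details}

\subsection{Notation}

We take $p$ large throughout, so that $3\le\kappa\le D\le K$ and $p_1/p\in[\tau,1/2-\tau]$. By Condition~\ref{c-reg}, both $K$ and $\log p$ are $N^{o(1)}$, and $\xi=N^{-1/2+o(1)}$. Every fixed negative power of $N$ is thus negligible compared with the rates in Theorems~\ref{thm-est} and~\ref{thm-fdp}.

Put $\lambda_0=p_0/p$ and $U_{i,k}=\overline G(W_{i,k})$. The intervals on which $\overline G$ is constant carry no mass under any $G_i$. So almost surely the $U_{i,k}$ and the $Z_{i,k}$ have the same ranks within each split, and $\theta_i\{\overline G(z)\}=G_i(z)$. Also $p^{-1}\sum_i\theta_i(t)=t$ on $[0,1]$. In particular, each $\theta_i$ is continuous and $a$ is $2$-Lipschitz. Define
\[
\mu_t=\frac1p\sum_{i=1}^p\delta_{\theta_i(t)} .
\]

The density of $M$ is $M'(\frac12+y)=M'(\frac12)(1-4y^2)^{(K-1)/2}$, and the usual bounds for central binomial coefficients give
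\begin{equation}\label{eq-M}
\sqrt{K/2}\le M'(\tfrac12)\le\sqrt K,\qquad M'(\tfrac12)\sim\sqrt{2K/\pi}\quad(K\to\infty).
\end{equation}
This density is symmetric and log-concave. Hence $M$ is log-concave, and $M'\ge\sqrt{2K}\min(M,1-M)$. For odd $m$ we also use $|T_m(y)|=|\sin(m\arcsin y)|$, which gives
\begin{equation}\label{eq-Tm}
|T_m(y)|\le\min(1,m|y|)\quad(|y|\le1),\qquad |T_m(y)|\ge2m|y|/\pi\quad(|y|\le1/m).
\end{equation}

\subsection{Proof of Examples~\ref{ex-cs} and~\ref{ex-gauss}}

In Example~\ref{ex-cs}, take $h_k(x)=x+\sqrt\varrho\,X_k$; the vectors $W_i$ are then independent. In Example~\ref{ex-gauss}, expand $g_i(W_i)$ in the orthonormal Hermite polynomials of the $K$ underlying standard normal variables, with coefficients $g_{i,l}$ indexed by multi-indices $l$. Then
\[
\var\Big\{\sum_ig_i(W_i)\Big\}=\sum_{l\ne0}\sum_{i,j}g_{i,l}\,g_{j,l}\,\Sigma_{ij}^{|l|}.
\]
For any correlation matrix $Q$, the Schur product theorem shows that $\lambda_{\max}(\Sigma)I-\Sigma\circ Q=\{\lambda_{\max}(\Sigma)I-\Sigma\}\circ Q$ is positive semidefinite. Every positive integer entrywise power of $\Sigma$ therefore has largest eigenvalue at most $\lambda_{\max}(\Sigma)$, and the claim follows. \qed

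\subsection{Preliminaries for Theorems~\ref{thm-est} and~\ref{thm-fdp}}

\begin{lemma}\label{lem-conc}
With probability $1-O(1/\log p)$, each of
\[
\Big|A_j(t)-\int B_j\,d\mu_t\Big|,\qquad
\Big|\frac{V(t)}p-\lambda_0M\{a(t)\}\Big|,\qquad
\Big|\frac1p\sum_{i\in\cH_0}I(S_{i,k}\le t)-\lambda_0a(t)\Big|
\]
is at most $\xi$ for all $t$, $j$ and $k$. On this event, $(p_1/p,a(t))$ belongs to $\cC(t)$, and to $\cC^+(t)$ under Condition~\ref{c-one}. Moreover $|\FF_{0,k}(z)-a\{\FF_k(z)\}|\le2\xi$ for all $z$ and $k$.
\end{lemma}

\begin{proof}
We use the Rademacher--Menshov argument. For $i$ in a fixed set of hypotheses, let $Y_i$ be a function of $W_i$ with a continuous distribution. With $L=\lceil\log_2p\rceil$, cut the line into $2^L$ intervals, each with expected count at most one. Every union of initial intervals is a union of at most one dyadic block from each of $L+1$ levels. By Condition~\ref{c-dep}, the variances of the block counts at one level sum to at most $\Gamma p$. Monotonicity between the cut points now gives
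\[
E\sup_t\frac1p\Big|\sum_i\{I(Y_i\le t)-P(Y_i\le t)\}\Big|\le\frac{(L+1)\sqrt{\Gamma p}+1}{p}\le\frac{C\log p}{\sqrt N}.
\]
Apply this to $U_{i,k}$ and to the order statistics $U_{i,(j)}$, once over all hypotheses and once over $\cH_0$. By Markov's inequality, all $4K$ suprema are at most $\xi'=\xi/(K+1)$ with probability $1-O(1/\log p)$.

On that event $|S_{i,k}-U_{i,k}|\le\xi'$, and hence $|S_{i,(j)}-U_{i,(j)}|\le\xi'$. We have $P(U_{i,(j)}\le t)=B_j\{\theta_i(t)\}$. Since $0\le B_j'\le K$ and $p^{-1}\sum_i\theta_i(t)=t$, all the normalized expected counts are $K$-Lipschitz in $t$. Replacing $U$ by $S$ therefore adds at most $K\xi'$ to each error, which proves the three bounds. The first says that $\mu_t$ fits at $t$. The last assertion follows from the third, because $Z_{i,k}\le z$ is equivalent to $S_{i,k}\le\FF_k(z)$.
\end{proof}

Let $\nu_0$ be the $\mathrm{Beta}(\frac12,\frac12)$ distribution. Its orthonormal polynomials are $\phi_0=1$ and $\phi_j(\theta)=\sqrt2\,T_j(2\theta-1)$. For a finite signed measure $\sigma$ on $[0,1]$, write
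\[
P_\sigma(x)=\int\binom Kx\theta^x(1-\theta)^{K-x}d\sigma(\theta),\qquad
\beta_j=\binom{2K}{K-j}\Big/\binom{2K}{K}.
\]
The next lemma is the classical spectral decomposition of the beta-binomial model \citep{DKS}. Related expansions appear in \citet{Favano} and \citet{LK}. We include the short proof.

\begin{lemma}\label{lem-spec}
We have
\[
\sum_{x=0}^K\frac{P_\sigma(x)^2}{P_{\nu_0}(x)}=\sum_{j=0}^K\beta_j\Big(\int\phi_j\,d\sigma\Big)^2 .
\]
Moreover, $P_{\nu_0}(x)\ge1/(2K)$ and $|\log\beta_j+KJ(j/K)|\le\log(2K+1)$.
\end{lemma}

\begin{proof}
Let $\theta\sim\nu_0$ and $X\mid\theta\sim\mathrm{Binomial}(K,\theta)$. The operator $\mathcal Ag=E\{g(\theta)\mid X\}$ has adjoint $\mathcal A^*h=E\{h(X)\mid\theta\}$. By the beta posterior, $\mathcal A\theta^j$ is a polynomial of degree $j$ in $X$ with leading coefficient $1/\{(K+1)\cdots(K+j)\}$. Also $\mathcal A^*X^j$ has leading term $K(K-1)\cdots(K-j+1)\theta^j$. For $j\le K$, the self-adjoint operator $\mathcal A^*\mathcal A$ thus preserves degree $j$ and multiplies the leading coefficient by $\beta_j$. Hence $\mathcal A^*\mathcal A\phi_j=\beta_j\phi_j$.

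The functions $u_j=\beta_j^{-1/2}\mathcal A\phi_j$, $0\le j\le K$, form an orthonormal basis of $L^2(P_{\nu_0})$, and $\sum_xu_j(x)P_\sigma(x)=\beta_j^{1/2}\int\phi_j\,d\sigma$. Parseval's identity gives the first claim. The second follows from $P_{\nu_0}(x)=4^{-K}\binom{2x}x\binom{2K-2x}{K-x}$ and $\binom{2x}x\ge4^x/(2\sqrt x)$ for $x\ge1$. The third follows from $e^{nH(l/n)}/(n+1)\le\binom nl\le e^{nH(l/n)}$, where $H$ is the binary entropy.
\end{proof}

The next two lemmas show that moments of degree slightly below $D$ can be estimated, while those of degree slightly above $D$ cannot.

\begin{lemma}\label{lem-mom}
Fix $\eta\in(0,1/2]$ and let $d=\lceil(1-\eta)D\rceil$, so that $2\le d\le K$. For large $p$, any two measures $\mu_1,\mu_2$ that fit at the same $t$ satisfy
\[
\Big|\int f\,d(\mu_1-\mu_2)\Big|\le N^{-\eta/6}\|f\|
\]
for every polynomial $f$ of degree at most $d$.
\end{lemma}

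\begin{proof}
Let $\sigma=\mu_1-\mu_2$. Then $|\int B_j\,d\sigma|\le2\xi$, so $|P_\sigma(x)|\le4\xi$ and $\sum_xP_\sigma(x)^2/P_{\nu_0}(x)\le64K^2\xi^2$. Expand $f$ in $\phi_0,\ldots,\phi_d$. As $\beta_j$ decreases in $j$, Lemma~\ref{lem-spec} and the Cauchy--Schwarz inequality give $|\int f\,d\sigma|\le8K\xi\beta_d^{-1/2}\|f\|$.

If $D\ge2/\eta$, then $d\le(1-\eta/2)D$, and convexity gives $KJ(d/K)\le(1-\eta/2)\log N$. If $D<2/\eta$, the same bound holds for large $p$, because $KJ(d/K)\le d\log4$ is bounded. Thus $8K\xi\beta_d^{-1/2}\le N^{-\eta/4+o(1)}$.
\end{proof}

\begin{lemma}\label{lem-pairs}
Fix $q\in(0,1/2)$ and $\eta\in(0,1)$. For each of (i) and (ii) below, there are probability measures $\mu_r=(1-q)\delta_{b_r}+q\nu_r$, $r=1,2$, on $[0,1]$ with that property and with equal means, such that the total variation distance between the $\lceil N\rceil$-fold products of $P_{\mu_1}$ and $P_{\mu_2}$ tends to zero.
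\begin{enumerate}[(i)]
\item $b_1+b_2=1$ and $b_2-b_1\ge(1-\eta)\sin\{\gamma(q)/D\}$.
\item $\nu_r$ is supported on $[b_r,1]$ and $b_2-b_1\ge c/(\kappa D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\mu_1-\mu_2$, and note that $(\int\phi_j\,d\sigma)^2\le8$.

(i) Fix $u\in(0,q)$, and put $q'=(q-u)/(1-u)$ and $d=\min\{K,\lfloor(1+u)D\rfloor\}$. Take the pair \eqref{eq-pair2} with this $d$ and with $q'$ in place of $\varepsilon$. Multiply each measure by $1-u$ and add $u\nu_0$. The atoms now have mass at least $1-q$ and are at distance $\sin\{\gamma(q')/d\}$, which satisfies (i) if $u$ is a small enough constant.

If $d<j\le K$, then $j>(1+u)D$ and $D<K$. Hence $KJ(j/K)\ge(1+u)\log N$ and $\beta_j\le(2K+1)N^{-1-u}$. Since $P_{\mu_2}\ge uP_{\nu_0}$ and the first $d$ moments agree, Lemma~\ref{lem-spec} gives
\[
\chi^2(P_{\mu_1},P_{\mu_2})\le8u^{-1}K(2K+1)N^{-1-u}=o(1/N).
\]
The $\chi^2$ divergence of the products, $(1+\chi^2)^{\lceil N\rceil}-1$, therefore tends to zero.

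(ii) We match moments on a short interval, as in \citet{VKVK}. Take the pair \eqref{eq-pair1} with $d=\lceil5\kappa\rceil$ and $q$ in place of $\varepsilon$. Map it affinely and increasingly from $[0,1]$ onto $[\frac12,\frac12+\kappa/(6D)]$. The atoms are then at distance at least $c/(\kappa D)$. If $K\le\log_4N$, then $d\ge K$ and $P_{\mu_1}=P_{\mu_2}$.

Otherwise $\kappa\ge\log_4N$. For $3D<j\le K$, convexity gives $\beta_j\le(2K+1)N^{-3}$. For $j\le3D$, we have $j|2\theta-1|\le\kappa$ on the support. The recursion $T_j^{(l+2)}(0)=(l^2-j^2)T_j^{(l)}(0)$ shows that $|T_j^{(l)}(0)|\le j^l$. On the support, the Taylor polynomial of degree $d$ therefore approximates $T_j(2\theta-1)$ to within
\[
\sum_{l>d}\frac{\kappa^l}{l!}\le e^{e\kappa-d}\le e^{-2\kappa}\le N^{-1.4}.
\]
Hence $(\int\phi_j\,d\sigma)^2\le8N^{-2.8}$ for these $j$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-spec}, $\sum_x|P_\sigma(x)|\le N^{-1.4+o(1)}=o(1/N)$. Total variation is subadditive over products, so the claim follows.
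\end{proof}

\paragraph{Two indistinguishable experiments.}
Let $s_0\in\{0,\varepsilon/2\}$, and take a pair from Lemma~\ref{lem-pairs} with $q=(\varepsilon-s_0)/(1-s_0)$. Divide the hypotheses into $\lceil N\rceil$ blocks of size at most $\Gamma$. In experiment $r$, the blocks are independent, and each is of one of three types:
\begin{itemize}
\item with probability $s_0$ it is \emph{strong}, meaning non-null with i.i.d.\ $\mathrm{Uniform}(-2,-1)$ entries;
\item with probability $1-\varepsilon$ it is null, with parameter $\theta=b_r$;
\item with probability $\varepsilon-s_0$ it is non-null, with parameter $\theta\sim\nu_r$.
\end{itemize}
In a block with parameter $\theta$, draw independent $\mathrm{Bernoulli}(\theta)$ variables $E_1,\ldots,E_K$. Given these, draw its entries $W_{i,k}$ independently from $\mathrm{Uniform}(-E_k,1-E_k)$. They have the c.d.f.\ $G_\theta$ of \eqref{eq-Gtheta}. Set $Z=W$.

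Given the types and parameters, this is a model satisfying Conditions~\ref{c-split} and~\ref{c-dep}, the latter by the Cauchy--Schwarz inequality within blocks. In case (ii) it satisfies Condition~\ref{c-one}. Since $p_1/p=\varepsilon+O_P(N^{-1/2})$, it satisfies Condition~\ref{c-reg} with probability tending to one. If $s_0=\varepsilon/2$, the same is true of Condition~\ref{c-sig}, because strong hypotheses take the lowest ranks in every split. So an event with probability at least $1/2-o(1)$ in one experiment also has probability at least $1/2-o(1)$ under some admissible model.

Given the set of strong blocks and the counts $\sum_kE_k$ of the others, the law of the data does not depend on $r$. These counts are i.i.d.\ with law $P_{\mu_r}$. By Lemma~\ref{lem-pairs}, the experiments can be coupled so that their data agree with probability tending to one.

Finally, let $G_*$ be the marginal c.d.f.\ of one entry. It is continuous, and it is the same in both experiments because $\mu_1$ and $\mu_2$ have equal means. As $G_\theta$ is affine in $\theta$, we have $\sup_z|\overline G(z)-G_*(z)|=O_P(N^{-1/2})$. Lemma~\ref{lem-conc}, the identity $a\{\overline G(z)\}=G_{b_r}(z)$, and the Lipschitz bounds for $a$ and $M$ show that the false discovery count $V_r$ in experiment $r$ satisfies
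\begin{equation}\label{eq-Vr}
\sup_z\big|V_r\{G_*(z)\}/p-(1-\varepsilon)M\{G_{b_r}(z)\}\big|=O_P(\xi).
\end{equation}

\subsection{Proof of Theorem~\ref{thm-est}}

\emph{Part (a).} Work on the event of Lemma~\ref{lem-conc}. Fix a small $\eta'>0$, and put $d=\lceil(1-\eta')D\rceil$ and $\zeta=N^{-\eta'/6}$. Since $\sqrt\zeta=o(\tau)$ and $\arcsin$ is H\"older continuous of order $1/2$, uniformly in $q\in[\tau,1/2-\tau]$ we have $(q+\zeta/2)/(1-q)<1$ and
\[
\arcsin\frac{q+\zeta/2}{1-q}\le(1+\eta')\gamma(q).
\]
By Lemmas~\ref{lem-mom} and~\ref{lem-atoms}, the closed intervals
\[
b\pm(1+\eta')\frac{\gamma(q)}{2d-\pi},\qquad(q,b)\in\cC(t),
\]
intersect pairwise. Being compact intervals, they have a common point. The minimum in \eqref{eq-est} is therefore at most $(1+\eta')/(2d-\pi)$. As $(p_1/p,a(t))\in\cC(t)$,
\begin{equation}\label{eq-ahat}
\sup_t|\widehat a(t)-a(t)|\le\frac{(1+\eta')\gamma(p_1/p)}{2(1-\eta')D-\pi}.
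\end{equation}
Passing to $\FF_{0,k}$ adds at most $2\xi=o(1/D)$. Since $D\ge3$, part (a) follows on taking $\eta'$ small.

\emph{The upper bound in (c).} By Lemma~\ref{lem-conc}, it suffices to prove that
\begin{equation}\label{eq-diam}
w=b_2-b_1\le C/(\kappa D)\qquad\text{whenever }(q_1,b_1),(q_2,b_2)\in\cC^+(t).
\end{equation}
If $\kappa<80$, then $D=\kappa$ by \eqref{eq-kappa} and there is nothing to prove. Assume $\kappa\ge80$ and $w>0$. Let $n=\lfloor\kappa/20\rfloor\ge4$, and let $m$ be the largest odd integer not exceeding $D/(4n)$. As $D/(4n)\ge5$, we have $m\ge D/(8n)$.

We compose a Chebyshev polynomial with a compressing map, an idea used for Gaussian data by \citet{CDRV}. Here the map must be a polynomial. Put
\[
Q(x)=\frac{\int_0^x\{T_m(y)/y\}^2dy}{\int_0^1\{T_m(y)/y\}^2dy},\qquad f(\theta)=T_n\{1+Q(b_2-\theta)\}.
\]
The polynomial $Q$ is odd and increasing, with $Q(1)=1$. By \eqref{eq-Tm}, its denominator is at most $2m$, and $Q(x)\ge\min(mx,1)/5$ on $[0,1]$. The degree of $f$ is at most $D/2$. Also $|f|\le1$ on $[b_2,1]$, and $1\le f\le T_n(2)\le4^n\le N^{0.07}$ on $[0,b_2]$.

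Let $\mu_1,\mu_2$ be measures corresponding to the two points of $\cC^+(t)$. Then $\int f\,d\mu_2\le1$. Since $q_1\le1/2$ and $T_n(1+y)\ge1+n^2y$ for $y\ge0$,
\[
\int f\,d\mu_1\ge\{f(b_1)-1\}/2\ge n^2Q(w)/2 .
\]
By Lemma~\ref{lem-mom} with $\eta=1/2$, the two integrals differ by at most $N^{0.07-1/12}=o(1)$. Hence $n^2Q(w)\le3$, and so $\min(mw,1)\le15/n^2<1$. Thus $w\le15/(mn^2)\le120/(nD)$, which proves \eqref{eq-diam}.

\emph{Part (b) and the lower bound in (c).} Use the two experiments with $s_0=0$, taking case (i) of Lemma~\ref{lem-pairs} with $\eta/2$ for (b), and case (ii) for (c). In experiment $r$, Chebyshev's inequality gives $\FF_{0,1}(0)=b_r+O_P(N^{-1/2})$. When the coupled data agree, $\widetilde\FF(0)$ is the same in both experiments, so it is at distance at least $(b_2-b_1)/2$ from $b_1$ or from $b_2$. In one of the experiments its error is therefore at least $\{1-o(1)\}(b_2-b_1)/2$ with probability at least $1/2-o(1)$. \qed

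\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm-fdp}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound follows from Lemma~\ref{lem-conc}, \eqref{eq-M} and \eqref{eq-ahat}, since $\sqrt{2K/\pi}\,\gamma(\varepsilon)/(2D)=\gamma(\varepsilon)/\sqrt{2\pi\kappa}$. For the lower bound, use case (i) with $s_0=0$. By \eqref{eq-Vr}, the target at the fixed threshold $G_*(0)$ is $M(b_r)+O_P(\xi)$. Since $K/D^2=1/\kappa\to0$, we have $M'(\frac12+y)\sim\sqrt{2K/\pi}$ uniformly for $|y|\le1/D$. Hence
\[
M(b_2)-M(b_1)\ge\{1-\eta-o(1)\}\sqrt{2K/\pi}\,\gamma(\varepsilon)/D,
\]
and the coupling argument above applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fdp}]
Let $\Delta=\kappa^{-1/2}$ in the general case and $\Delta=\kappa^{-3/2}$ in the one-sided case.

\emph{Part (a).} On the event of Lemma~\ref{lem-conc}, the pair $(p_1/p,a(t))$ is among those defining $\overline V(t)$. So $\overline V\ge V$, and $\FDP(t_\alpha)\le\alpha$.

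Let $(q,b)$ be any of these pairs, with corresponding measure $\mu$. Lemmas~\ref{lem-atoms} and~\ref{lem-mom} give $|b-a(t)|\le C/D$, and \eqref{eq-diam} improves this in the one-sided case. By \eqref{eq-M}, $|M(b)-M\{a(t)\}|\le C\Delta$ in both cases. Therefore
\[
\xi+(1-q)M(b)-V(t)/p\le2\xi+C\Delta+(1-q-\lambda_0)_+ .
\]
The last term is at most $p_1/p-\varepsilon_0$. To bound it by $s(t)$, let $m$ be the largest odd integer with $2m-2\le D/2$, so that $m\ge D/8$. Consider the polynomial
\[
f(\theta)=\Big\{\frac{T_m(\theta-b)}{m(\theta-b)}\Big\}^2 .
\]
By \eqref{eq-Tm}, $0\le f\le f(b)=1$ on $[0,1]$ and $f(\theta)\le2/\{1+m^2(\theta-b)^2\}$. As $D|b-a(t)|\le C$, it follows that $f(\theta)\le C/[1+D^2\{\theta-a(t)\}^2]$. Lemma~\ref{lem-mom} with $\eta=1/2$ now gives
\[
1-q\le\int f\,d\mu\le\int f\,d\mu_t+N^{-1/12}\le\lambda_0+Cs(t)+N^{-1/12}.
\]
This proves (a).

\emph{Part (b).} Here $0\le p_1/p-\varepsilon_0\le2N^{-1/3}$, so (a) gives $\overline V-V\le C_1p\Delta$ for a constant $C_1$. If $C_1\Delta>\alpha v/2$, the lower bound in (b) is trivial for a large enough $C$. Otherwise, take the threshold $t$ of Condition~\ref{c-sig}, which we may assume is a multiple of $1/p$. It satisfies $\overline V(t)\le\alpha R(t)$, so $R(t_\alpha)\ge vp$.

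Also $t_\alpha<1$, because $V(1)=p_0>\alpha p$. Let $t'=t_\alpha+1/p$. At most $K$ hypotheses have $M_i=t'$, and $\overline V(t')>\alpha R(t')$ by the definition of $t_\alpha$. Thus
\[
V(t_\alpha)\ge V(t')-K\ge\alpha R(t_\alpha)-C_1p\Delta-K .
\]
Dividing by $R(t_\alpha)\ge vp$ proves (b).

\emph{Part (c).} Use the two experiments with $s_0=\varepsilon/2$, taking case (i) or (ii) of Lemma~\ref{lem-pairs} as appropriate. In either case $w=b_2-b_1$ satisfies $\sqrt Kw\ge c\Delta$. We work on an event, of probability tending to one, on which the data agree, both realized models satisfy Condition~\ref{c-reg}, at least $\varepsilon p/3$ hypotheses are strong, and the errors in \eqref{eq-Vr} are $o(\Delta)$. Then $\widetilde t$ and $R=R(\widetilde t)$ are common to both experiments. Write $V_r$ and $\FDP_r$ for the values at $\widetilde t$. Choose $z$ with $G_*(z)=\widetilde t$, and put $x_r=G_{b_r}(z)$.

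Suppose that $|\FDP_2-\alpha|\le c_1=\min(\alpha/2,1/2-\alpha)$. Then some null is rejected, and hence so is every strong hypothesis. It follows that $V_2\ge\alpha\varepsilon p/6$. Also $\FDP_2\le1/2$ gives $V_2\le p_1$. Since $\varepsilon<1-\varepsilon$, \eqref{eq-Vr} shows that $M(x_2)\in[2u,1-2u]$ for a constant $u\in(0,1/4)$. As $|M(x)-\frac12|\ge|x-\frac12|$, also $x_2\in[2u,1-2u]$. In particular $|z|<1$, and \eqref{eq-Gtheta} gives
\[
x_2-x_1=w(1-|z|)\ge w\min(x_2,1-x_2)\ge2uw .
\]
If $M(x_1)<u$, then $M(x_2)-M(x_1)\ge u$. Otherwise $M'\ge u\sqrt{2K}$ on $[x_1,x_2]$. In both cases $M(x_2)-M(x_1)\ge c\Delta$. By \eqref{eq-Vr},
\[
\FDP_2-\FDP_1=\frac{V_2-V_1}{R}\ge\frac{V_2-V_1}{p}\ge c_2\Delta
\]
for a constant $c_2>0$.

Since $\Delta\le1$, on our event at least one of $|\FDP_1-\alpha|$ and $|\FDP_2-\alpha|$ is at least $\min(c_1,c_2/2)\Delta$. For one of the two experiments, this has probability at least $1/2-o(1)$, which completes the proof.
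\end{proof}

\end{document}
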